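# One Disjunctive Rule and One Acyclic Query: Universality, Hierarchy, and Rewritability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering over disjunctive rules is coNP-hard already for the rule $t(X)\vee f(X)\leftarrow \mathit{lit}(X)$ and one acyclic query. This rule has become a test case for classifying individual queries by data complexity. We study what such a *covering rule* can express when databases may use every predicate.

We prove that every non-trivial finite-domain constraint satisfaction problem (CSP) is first-order equivalent to non-entailment of one tree-shaped query under one covering rule, whose number of disjuncts depends on the CSP. Two disjuncts suffice for all non-trivial conservative CSPs, up to logspace reductions. They also yield a $\oplus$L-complete query, which is tractable but has no Datalog rewriting.

The number of disjuncts cannot be bounded. For tree-shaped queries over constant-free linear programs without repeated body variables, $k\ge2$ disjuncts yield a problem first-order equivalent to linear equations modulo a prime $p$ exactly when $p\le k$.

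Finally, deciding first-order rewritability of constant-free Boolean conjunctive queries under the binary covering rule is 2EXP-complete. This closes a gap between 2EXP and 2NEXP.

**Keywords:** Disjunctive Datalog, Query Answering, Constraint Satisfaction, Complexity

## 1 Introduction

Alviano, Faber, Leone and Manna (2012) introduced $\mathrm{Datalog}^{\exists,\vee}$, which allows disjunction and existential quantification in rule heads. Their analysis, continued by Bourhis et al. (2016), shows that very little disjunction is needed to lose tractability. By an argument going back to Schaerf (1993), one acyclic query is coNP-hard under the single rule

$$t(X)\vee f(X)\leftarrow \mathit{lit}(X).\tag{1}$$

Restricting the rules therefore does not locate the tractability boundary, and one has to classify individual queries.

Gerasimova et al. (2022) began this classification for rule (1). They found queries in AC$^0$ and queries complete for L, NL, P and coNP. They also proved an AC$^0$/NL/P/coNP tetrachotomy for path-shaped queries when $t$ and $f$ are declared disjoint. One may hope that this short list of complexities persists, and that tractability always comes from a Datalog rewriting.

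In this paper we show that the situation is much richer. We consider the covering rules

$$\mathrm{cov}_k:\qquad \mathit{col}_1(X)\vee\dots\vee \mathit{col}_k(X)\leftarrow \mathit{lit}(X)\qquad(k\ge2),$$

so that (1) is $\mathrm{cov}_2$. As in the works above, databases may contain facts over all predicates. Our contributions are the following.

▸ We show that covering rules with one tree-shaped query give exactly the non-trivial finite-domain CSPs, up to complementation and first-order (FO) reductions. A template with at most $k$ elements needs only $\mathrm{cov}_k$.

▸ We show that rule (1) gives every non-trivial conservative CSP up to logspace reductions. Classifying its tree-shaped queries therefore includes the problem solved by Bulatov (2011). We also obtain what is, to our knowledge, the first tractable query over (1) that is not Datalog-rewritable.

▸ We prove that the number of disjuncts induces an infinite hierarchy. Equations modulo a prime $p$ are FO-equivalent to a tree-shaped query over $\mathrm{cov}_k$ if and only if $p\le k$. The negative half holds for all constant-free linear programs without repeated body variables and with at most $k$ disjuncts per head.

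▸ We prove that FO-rewritability of constant-free Boolean conjunctive queries is 2EXP-complete for such programs with unary heads, and in particular for rule (1). For that rule, Kikot et al. (2021) proved 2EXP-hardness, and the best upper bound known to us was 2NEXP (Feier et al. 2019).

The connection between disjunctive rules and CSPs is due to Feder and Vardi (1998) and Bienvenu et al. (2014). It uses many forbidden patterns, and predicates hidden from the data. We have one pattern and no hidden predicates.

Selector gadgets that merge several rules or queries into one are also known (Gottlob and Papadimitriou 2003; Bourhis et al. 2016). Kikot et al. (2021) place such gadgets inside the query, using variables labelled with both $t$ and $f$, and we borrow this idea. An equivalence, however, must also handle databases in which the gadgets are incomplete or overlap. Our main new device ensures that every element whose colour matters carries a complete gadget.

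## 2 The Framework

In this section we fix notation and state the published results that we use.

### 2.1 Preliminaries

A *structure* is a set of atoms over a finite schema of predicates of positive arity. A *database* is a finite structure. We write $A\to B$ if there is a homomorphism from $A$ to $B$. Our programs and queries contain no constants, so homomorphisms may move every element.

For finite $B$, let $\mathrm{CSP}(B)$ be the class of databases $D$ with $D\to B$. It is *non-trivial* if it omits some database. The template $B$ is a *core* if all its endomorphisms are bijective. It is *conservative* if every set of its elements is one of its unary relations. For a prime $p$, $\mathrm{Lin}_p$ is the CSP of $\mathbb F_p$ with the relations $x+y+z=a$, for $a\in\mathbb F_p$.

The *incidence multigraph* of a structure joins each atom to its arguments, once per position. A nonempty database is a *tree* if this multigraph is a tree. A database has *girth greater than $g$* if every cycle passes through more than $g$ atoms.

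An *FO reduction* is a many-one reduction whose output elements are tagged tuples of input elements, and whose output is defined by first-order formulas without a built-in order. There are finitely many tags, and tuples have bounded, possibly zero, length. These reductions compose and are computable in logarithmic space. We write $\equiv$ for FO-reducibility in both directions.

### 2.2 Programs and Queries

A *simple linear program* is a finite set of constant-free rules

$$\exists \bar Y\ (\mathbf a_1\vee\dots\vee\mathbf a_j)\leftarrow \mathbf b\qquad(j\ge1),$$

where the atom $\mathbf b$ has no repeated variable. Its *width* is the largest $j$. It is *monadic* if all head predicates are unary.

A *query* is a constant-free Boolean conjunctive query, identified with its set of atoms. We write $|q|$ for its number of atoms. A query that is a tree is a *tree query*; such queries are acyclic.

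For a finite set $\mathcal F$ of queries, a structure is *$\mathcal F$-free* if it satisfies no member of $\mathcal F$. Let $\mathrm{No}(P,\mathcal F)$ be the class of databases contained in an $\mathcal F$-free model of $P$. For a single query this is

$$\mathrm{No}(P,q)=\{D : P\cup D\not\models q\}.$$

The pair $(P,q)$ is *FO-rewritable*, or *Datalog-rewritable*, if the complement of this class is definable in the respective language.

For $\mathrm{cov}_k$ we call $1,\dots,k$ *colours*. A *completion* of $D$ gives exactly one colour to each $\mathit{lit}$-element that has none in $D$. Completions are the minimal models, so $q$ is entailed exactly when it holds in all of them.

### 2.3 Known Results

A polymorphism of $B$ is a homomorphism $f:B^n\to B$. It is *idempotent* if $f(b,\dots,b)=b$ for all $b$. We call a relation *invariant* if all idempotent polymorphisms preserve it.

**(K1)** For a finite set $\mathcal F$ of trees one can construct, in exponential time, a finite $\Delta$ such that a structure is $\mathcal F$-free iff it maps to $\Delta$. For one tree see Nešetřil and Tardif (2005). For several trees take the product, and for infinite structures use compactness.

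**(K2)** For every database $D$ and all $g,s$ there is a database $D'\to D$ of girth greater than $g$ that maps to the same structures with at most $s$ elements as $D$ does (Feder and Vardi 1998).

**(K3)** The nonempty invariant relations of a finite $B$ are exactly the nonempty relations definable by conjunctive queries with equality and names for the elements of $B$ (Geiger 1968).

**(K4)** Let $B$ be a core such that the complement of $\mathrm{CSP}(B)$ is not Datalog-definable. Then there are a prime $\ell$, a nonzero finite $\mathbb F_\ell$-vector space $V$, an invariant set $S$, and a surjection $\alpha:S\to V$ under which every idempotent polymorphism induces a linear operation on $V$. Moreover, either $V=\mathbb F_2$, or $x-y+z$ is an induced operation. This combines Barto and Kozik (2014), Valeriote (2009) and Szendrei (1992).

**(K5)** An FO-definable class of databases closed under homomorphisms is defined by a finite union of conjunctive queries (Rossman 2008).

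**(K6)** Given a core $B$, one can decide in polynomial time whether $\mathrm{CSP}(B)$ is FO-definable (Larose et al. 2007).

## 3 Templates for Simple Linear Programs

We first associate a CSP with each simple linear program and set of tree queries. The use of duality follows Kun and Nešetřil (2008). What matters here is that the template is itself a model of the program.

**Lemma 1.** *Unions and homomorphic images of models of a simple linear program are models.*

*Proof.* A body atom in a union belongs to one of the models, which supplies a head atom. A body atom in an image has a preimage. This preimage also matches the body, because the body has no repeated variable. The image of its head atom satisfies the rule. ∎

**Theorem 1.** *Let $P$ be simple linear and $\mathcal F$ a finite nonempty set of trees. One can compute, in exponential time, a core $B$ that is an $\mathcal F$-free model of $P$ and satisfies $\mathrm{No}(P,\mathcal F)=\mathrm{CSP}(B)$.*

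*Proof.* Take $\Delta$ from (K1). By Lemma 1 it contains a greatest model $B_0$ of $P$. We find $B_0$ by repeatedly deleting body atoms of violated rule instances.

If $D$ is contained in an $\mathcal F$-free model $M$, then $M\to\Delta$. The image is a model, so $D\to B_0$. Conversely, let $D\to B_0$. Apply the rules fairly to $D$, always adding a head atom to which the homomorphism extends. The result is a model that maps to $B_0$, and hence is $\mathcal F$-free.

Now repeatedly identify two elements of $B_0$, as long as the result is $\mathcal F$-free. Each quotient is a model by Lemma 1. It therefore belongs to $\mathrm{No}(P,\mathcal F)$ and maps back to $B_0$. The final quotient $B$ is a core, since two elements identified by an endomorphism could still be merged. All steps take time polynomial in the sizes of $\Delta$, $P$ and $\mathcal F$. ∎

## 4 Universality of One Rule

We next prove a converse of Theorem 1 for a single covering rule and a single query. Write $[k]=\{1,\dots,k\}$.

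**Definition 1.** A finite nonempty structure $B$ is *$k$-coded* if there is an injection $\chi$ from its elements to $[k]^m$, for some $m\ge1$, such that:

1. each set $U_{j,c}=\{b:\chi(b)_j=c\}$, possibly empty, is a relation of $B$;
2. if $m>1$, equality is a relation of $B$.

We call $\chi(b)$ the *code* of $b$.

**Theorem 2.** *For every $k\ge2$ and every $k$-coded $B$, one can compute a tree query $q_B$ such that*

$$\mathrm{No}(\mathrm{cov}_k,q_B)\equiv\mathrm{CSP}(B).$$

*Apart from the colours, $q_B$ uses only binary predicates.*

### 4.1 The Query

We use binary predicates called *labels*: $\lambda$, $\sigma_c$ for $c\in[k]$, $\beta_j$ for $j\in[m]$, $\pi_p$ for argument positions $p$, and $\mu_1,\dots,\mu_n$, where $n$ is fixed below. An *$a$-link* is the formula

$$u\sim_a v\quad:=\quad\exists e\,\bigl(a(u,e)\wedge a(v,e)\bigr).$$

For a string $w$ of labels, $u\sim_w v$ is a chain of links through fresh variables.

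An *$a$-loop* at $u$ is an atom $a(u,e)$ with $e$ fresh. It implies $u\sim_a u$. Thus links are symmetric, and a chain can wait at an element that has loops.

We also use *markers* $\mathit{hub}$, $\mathit{var}$, and $\mathit{rel}_R$ for each relation $R$ of $B$. A marker $M(u)$ abbreviates a binary atom $M(u,e)$ with $e$ fresh.

**Frames.** A *word* is the conjunction

$$W(v,\bar x)\ :=\ \mathit{var}(v)\wedge\bigwedge_{j=1}^m v\sim_{\beta_j\sigma_1\cdots\sigma_k}x_j .$$

The variables $x_j$ are its *slots*. There are two kinds of *frames*, each with a set of allowed colourings of its slots.

- The *relation frame* of $R$ is $\mathit{rel}_R(u)\wedge\bigwedge_p\bigl(u\sim_{\pi_p}v_p\wedge W(v_p,\bar x_p)\bigr)$, where $p$ ranges over the positions of $R$. A colouring is allowed if the words spell the codes of a tuple of $R$.
- The *overlap frame* $(i,j)$, for $i,j\in[m]$, is $W(v,\bar x)\wedge W(v',\bar x')$, where $x_i$ and $x'_j$ are the same variable and nothing else is shared. A colouring is allowed if $i=j$ and both words spell the same code.

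Enumerate all triples consisting of a frame, a colouring of it that is not allowed, and one of its slots, called the *anchor*. Let $n$ be their number.

**Roles.** The *gadget* $G(r)$ has nodes $r,h_1,\dots,h_n,d_1,\dots,d_k$ and consists of:

- the links $r\sim_{\mu_i}h_i$ and $r\sim_{\sigma_c}d_c$;
- loops for all labels at all these nodes;
- the marker $\mathit{hub}$ on each $h_i$, and all other markers on $r$;
- all $k$ colours on each $d_c$.

With all variables except $x$ existentially quantified, put

$$\mathit{Role}_c(x)\ :=\ x\sim_{\sigma_c\lambda}r\ \wedge\ G(r).$$

A completion never gives an element a second colour. Hence $\mathit{Role}_c$ holds of the same elements in $D$ and in every completion of $D$.

**Patterns.** The $i$-th triple gives the *pattern* $\varphi_i$. It consists of the frame together with $\mathit{col}_c(x)\wedge\mathit{Role}_c(x)$ for each slot $x$, where $c$ is the colour assigned to $x$. Let $s_i$ be the anchor, $c_i$ its colour, and $c_i'$ any other colour. Define

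$$w_i=\mu_1\cdots\mu_{i-1}\,\mu_{i+1}\cdots\mu_n\ \sigma_{c_i}\ \mu_i\ \lambda\ \sigma_{c_i'},$$

$$q_B\ :=\ \mathit{hub}(z)\wedge\bigwedge_{i=1}^n\bigl(z\sim_{w_i}s_i\ \wedge\ \varphi_i\bigr).$$

Each pattern and each occurrence of a role has its own variables. Frames and gadgets are trees, and they are attached at single variables. Thus $q_B$ is a tree.

Although $q_B$ is a conjunction of all the patterns, a single pattern suffices when its anchor has all roles.

**Lemma 2.** *If $\varphi_i$ has a match in a structure $M$ whose anchor satisfies every $\mathit{Role}_c$, then $M\models q_B$.*

*Proof.* Let $x$ be the image of $s_i$. Fix the image of a gadget witnessing $\mathit{Role}_{c_i'}(x)$, and map $z$ to its node $h_i$.

The chain $w_i$ waits at $h_i$ until the letter $\mu_i$. It then moves to $r$ and follows $\lambda\sigma_{c_i'}$ to $x$. There we use the given match.

Let $j\ne i$. In $w_j$, the letter $\mu_i$ precedes $\sigma_{c_j}$. So this chain can move from $h_i$ to $r$ and then to $d_{c_j}$, waiting on all other letters.

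To match $\varphi_j$, send the marked variables of its frame to $r$ and each slot of colour $c$ to $d_c$. The chain leading to that slot moves on $\sigma_c$ and otherwise waits. Finally, the same gadget witnesses $\mathit{Role}_c(d_c)$, because $d_c\sim_{\sigma_c}r\sim_\lambda r$. ∎

### 4.2 The Two Reductions

**Lemma 3.** *$\mathrm{CSP}(B)$ is FO-reducible to $\mathrm{No}(\mathrm{cov}_k,q_B)$.*

*Proof.* Given an instance $X$, build a database $D_X$ whose *main part* contains:

- each element $v$ of $X$, marked $\mathit{var}$;
- for each such $v$ and each $j\in[m]$, a *digit* $(v,j)$ satisfying $\mathit{lit}$, with a $\beta_j$-link to $v$;
- for each atom $R(v_1,\dots,v_t)$ of $X$, a node marked $\mathit{rel}_R$, with a $\pi_p$-link to each $v_p$.

Give these nodes all loops. Add one gadget, and a $\lambda$-link from every digit to $r$. Every link, loop and marker has its own auxiliary element. This construction is first-order. Every digit satisfies all roles.

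We claim that a completion satisfies $q_B$ iff some pattern matches with its frame in the main part.

($\Leftarrow$) The anchor is coloured, so it is a digit, and Lemma 2 applies.

($\Rightarrow$) The variable $z$ must map to some $h_i$. The only link from $h_i$ to another node has label $\mu_i$. Hence $w_i$ ends at $h_i$, at $r$, at a digit, or at $d_{c_i'}$.

The first two have no colour. The last one fails $\mathit{Role}_{c_i}$, because the chain $\sigma_{c_i}\lambda\mu_1$ cannot leave it and it is not marked $\mathit{hub}$. So $s_i$ maps to a digit. Frames are connected and do not use $\lambda$, so the frame of $\varphi_i$ stays in the main part. This proves the claim.

In the main part, $\sigma_c$-links cannot move and only digits are coloured. Thus a coloured word reads exactly the digits $(v,1),\dots,(v,m)$ of one element $v$. Overlap frames with $i\neq j$ have no coloured match. Those with $i=j$ require that the digits of each element spell a code. Relation frames require that these codes satisfy the atoms of $X$. So a completion falsifying $q_B$ exists iff $X\to B$. ∎

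For the converse, let $D$ be an arbitrary database. An element is *free* if it satisfies $\mathit{lit}$ and all roles, and has no colour in $D$. A *cell* is a free element or a colour.

A free element *offers* itself as a cell. Any other element $x$ offers the colours $c$ for which $\mathit{col}_c(x)\wedge\mathit{Role}_c(x)$ holds in $D$.

An *occurrence* of a frame is a match of it in $D$, together with one offered cell for each slot, at least one of these cells being free. A colouring of the free elements induces a colouring of every occurrence. We call it *admissible* if all the induced colourings are allowed.

**Lemma 4.** *$D\in\mathrm{No}(\mathrm{cov}_k,q_B)$ iff $D\not\models q_B$ and an admissible colouring exists.*

*Proof.* ($\Rightarrow$) Let $M$ be a completion falsifying $q_B$. Then $D\not\models q_B$. An occurrence whose colouring in $M$ is not allowed gives a match of a pattern anchored at a free element. Lemma 2 excludes this.

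($\Leftarrow$) Extend an admissible colouring to a completion $M$ as follows. Every remaining uncoloured $\mathit{lit}$-element fails some $\mathit{Role}_c$, and we give it such a colour $c$. No slot of $q_B$ can then map to it.

Suppose that $q_B$ matches $M$. Each slot maps to a free element or to an element that has the required colour in $D$. If some slot maps to a free element, its pattern gives an occurrence whose colouring is not allowed. Otherwise all colour atoms of the match, including those of the gadgets, belong to $D$, and so $D\models q_B$. Both cases are impossible. ∎

**Lemma 5.** *$\mathrm{No}(\mathrm{cov}_k,q_B)$ is FO-reducible to $\mathrm{CSP}(B)$.*

*Proof.* If $D\models q_B$, or an overlap frame with $i\ne j$ has an occurrence, output the unsatisfiable instance $\{U_{1,1}(x),U_{1,2}(x)\}$. This is correct by Lemma 4.

Otherwise, each word of an occurrence determines an $m$-tuple of cells. These tuples are the variables of an instance $X_D$, with the following constraints:

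- $U_{j,c}(\tau)$ whenever the $j$-th cell of $\tau$ is the colour $c$;
- $R(\tau_1,\dots,\tau_t)$ for each occurrence of the relation frame of $R$;
- $\tau=\tau'$ for each occurrence of an overlap frame, if $m>1$.

For $m=1$, the two tuples of an overlap already coincide. The construction is first-order. By Lemma 4, it remains to show that an admissible colouring exists iff $X_D$ has a solution.

($\Rightarrow$) An admissible colouring makes each variable spell a code. Decoding gives a solution.

($\Leftarrow$) Let $g$ be a solution, extended arbitrarily to unconstrained variables. If a free element $x$ is the $i$-th cell of a variable $\tau$, colour it $\chi(g(\tau))_i$.

This is well defined. If $x$ is also the $j$-th cell of $\tau'$, the two words form an occurrence of the overlap frame $(i,j)$. Hence $i=j$ and $g(\tau)=g(\tau')$.

Colour the other free elements arbitrarily. By the unary constraints, every variable $\tau$ now spells $\chi(g(\tau))$. The other constraints then say that every occurrence has an allowed colouring. ∎

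Lemmas 3 and 5 prove Theorem 2.

### 4.3 Consequences

**Theorem 3.** *Let $\mathrm{CSP}(B)$ be non-trivial, with $B$ nonempty, and let $k\ge2$.*

1. *If $B$ has at most $k$ elements, then $\mathrm{CSP}(B)\equiv\mathrm{No}(\mathrm{cov}_k,q)$ for some tree query $q$.*
2. *If $B$ is conservative, then $\mathrm{CSP}(B)$ is logspace equivalent to $\mathrm{No}(\mathrm{cov}_2,q)$ for some tree query $q$.*

*Conversely, $\mathrm{No}(\mathrm{cov}_k,q)$ is a non-trivial CSP for every tree query $q$.*

*Proof.* (1) We may assume that $B$ is a core. Its expansion $B'$ by all singletons and an empty unary relation is $k$-coded with $m=1$. Clearly $\mathrm{CSP}(B)$ reduces to $\mathrm{CSP}(B')$.

For the reverse reduction, output a fixed negative instance if the empty relation is used or an element is required to lie in two different singletons. Otherwise add a copy of $B$, and replace each element required to equal $b$ by the copy of $b$. This is first-order, and it is correct because $B$ is a core. Now apply Theorem 2.

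(2) Adding equality preserves the CSP up to logspace reductions, since equality classes can be contracted in logarithmic space (Reingold 2008). Any injection into $[2]^m$ then makes the template $2$-coded.

The converse follows from Theorem 1, and from the fact that $q$, read as a database, entails $q$. ∎

**Example 1.** For $\mathrm{Lin}_2$ we take $k=2$ and $m=1$. The frame of $x+y+z=0$ contributes twelve patterns: four colourings of odd sum, each with three possible anchors. Since $\mathrm{Lin}_2$ is $\oplus$L-complete (Allender et al. 2009), Theorem 3 gives a $\oplus$L-complete tree query over rule (1). It is not Datalog-rewritable, by Lemma 6 below.

## 5 A Hierarchy of Disjunctions

A three-way disjunction is usually split into two binary ones by an auxiliary predicate. That predicate then becomes available to the database, and the complexity may rise. We now show that, for simple linear programs and tree queries, no encoding by binary disjunctions preserves every problem up to FO reductions.

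**Theorem 4.** *Let $P$ be simple linear of width at most $k$, where $k\ge2$, and let $q$ be a tree query. Then $(P,q)$ is Datalog-rewritable, or $\mathrm{Lin}_\ell$ is FO-reducible to $\mathrm{No}(P,q)$ for some prime $\ell\le k$.*

*Proof.* Let $B$ be the core from Theorem 1, and suppose that there is no Datalog rewriting. Take $\ell,V,S,\alpha$ from (K4). Shrinking $S$, we may assume that no proper invariant subset of $S$ maps onto $V$. Identify $\mathbb F_\ell$ with a one-dimensional subspace of $V$. For $a\in\mathbb F_\ell$ put

$$E_a=\{(u,v,w)\in V^3: u+v+w=a\}.$$

Idempotent linear operations preserve $E_a$, so $\alpha^{-1}(E_a)$ is invariant.

For a database $G\supseteq B$ with distinguished elements $x,y,z$, let its *trace* be the set of triples $(h(x),h(y),h(z))$, where $h:G\to B$ fixes $B$ pointwise. By (K3), traces are invariant, and $\alpha^{-1}(E_a)$ is the trace of some $G_a$. Any two coordinates of this relation range over $S^2$. Hence $x,y,z$ are distinct and lie outside $B$.

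Given a system $X$ of equations over $\mathbb F_\ell$, take a copy of $G_a$ for each equation with right-hand side $a$. Glue these copies along $B$ and the variables of $X$, obtaining $D(X)$. Since $B$ is a core, $D(X)\to B$ iff $X$ is solvable in $V$. By linear projection, this holds iff $X$ is solvable in $\mathbb F_\ell$. So $X\mapsto D(X)$ is the required FO reduction.

It remains to prove $\ell\le k$. Suppose that $\ell>k$. Then $V\neq\mathbb F_2$, so $x-y+z$ is an induced operation.

We extend $G_a$ to a model of $P$ one atom at a time, keeping the $\alpha$-image of its trace equal to $E_a$. Consider a violated rule instance. It gives at most $k$ extensions, one per head atom, with fresh elements for existential variables. Since $B$ is a model of $P$, their traces cover the current trace.

The $\alpha$-images of these traces are closed under $x-y+z$, so each is empty or an affine subspace of $E_a$. A proper affine subspace has at most $|E_a|/\ell$ points. As $k<\ell$, one of the images is all of $E_a$, and we choose that extension. A fair sequence of such steps has a model $G_a^*$ as its union.

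At every finite stage, each coordinate projection of the trace is an invariant subset of $S$ that maps onto $V$. By minimality,

$$\text{each coordinate projection of the trace equals } S.\tag{2}$$

Apply (K2) to the system $\{x+y+z=0,\ x+y+z=1\}$. We obtain an unsolvable system $X$ of girth greater than $|q|$. Glue copies of the models $G_a^*$ as in $D(X)$. By Lemma 1 the result is a model of $P$. It contains $D(X)$, and $D(X)\not\to B$, so it satisfies $q$.

A match of $q$ lies within finite stages of at most $|q|$ copies. Their equations form a forest, so we can order them with each sharing at most one variable with its predecessors. By (2), we can choose compatible homomorphisms from these stages to $B$, one after another. Hence $B\models q$, contrary to Theorem 1. ∎

To separate the primes we use the construction of Cai et al. (1992). The first part of the next lemma is due to Atserias et al. (2009). The second uses the symmetry argument of Grädel and Pakusa (2019). We include a proof of the exact form that we need.

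**Lemma 6.** *For a prime $\ell$, there is no FO reduction from $\mathrm{Lin}_\ell$ to the complement of a Datalog query, or to $\mathrm{Lin}_p$ for a prime $p\ne\ell$.*

*Proof.* Let $N$ be sufficiently large for the supposed reduction and Datalog query. Take a connected bipartite cubic graph $H$ in which deleting at most $2N$ vertices always leaves a *big* component, containing more than half of all vertices. A large hexagonal grid on the torus will do.

For $\gamma:V(H)\to\mathbb F_\ell$, the system $X_\gamma$ has variables $(e,a)\in E(H)\times\mathbb F_\ell$. For each vertex $u$ with edges $e,f,g$, it has all equations

$$(e,a)+(f,b)+(g,c)=a+b+c+\gamma(u).$$

The system $X_0$ is solved by $(e,a)\mapsto a$. From now on let $\gamma$ be the indicator of one vertex. Then $X_\gamma$ is unsolvable, as one sees by summing the equations with $a=b=c=0$ over each side of $H$.

For $\delta:E(H)\to\mathbb F_\ell$, let $\partial\delta(u)=\sum_{e\ni u}\delta(e)$. The shift $T_\delta(e,a)=(e,a+\delta(e))$ is an isomorphism from $X_\gamma$ to $X_{\gamma-\partial\delta}$. Likewise, the $\ell$-group $\Gamma=\ker\partial$ acts on $X_0$ by automorphisms.

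Let $\bar t$ be a tuple of at most $N$ variables, and delete from $H$ the endpoints of their edges. Call $\delta$ *good* for $\bar t$ if $\gamma-\partial\delta$ is supported on one vertex of the big component, the *defect*. In that case $\bar t\mapsto T_\delta\bar t$ is a partial isomorphism from $X_\gamma$ to $X_0$, and $\delta$ is good for all subtuples.

Adding alternating values along a path moves the defect. If the path stays in the big component, $T_\delta\bar t$ is unchanged. So, when $|\bar t|<N$, we can make $\delta$ good for all extensions of $\bar t$ by a variable on any given edge. This is a back-and-forth system. Hence $(X_\gamma,\bar t)$ and $(X_0,T_\delta\bar t)$ satisfy the same infinitary formulas with $N$ variables.

A Datalog query composed with an FO reduction is expressible by such a formula. This proves the first part.

Now let $I$ be an FO reduction to $\mathrm{Lin}_p$. Then $I(X_0)$ has a solution. Since $|\Gamma|$ is invertible in $\mathbb F_p$, averaging gives a $\Gamma$-invariant solution $s$. Assign to each variable $\bar t$ of $I(X_\gamma)$ the value $s(T_\delta\bar t)$, where $\delta$ is good for $\bar t$ and the tag is kept.

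This value does not depend on $\delta$. Indeed, move the defects of two good shifts to the same vertex. They then have the same value, because $\partial\delta$ has equal sums on the two sides of $H$. So the shifts differ by an element of $\Gamma$.

For an equation of $I(X_\gamma)$, choose one shift that is good for the concatenation of its three tuples. It maps the equation to an equation of $I(X_0)$, which $s$ satisfies. Thus $I(X_\gamma)$ is solvable, a contradiction. ∎

The hierarchy follows.

**Theorem 5.** *For $k\ge2$ and a prime $p$, the following are equivalent:*

1. *$p\le k$;*
2. *$\mathrm{Lin}_p\equiv\mathrm{No}(\mathrm{cov}_k,q)$ for some tree query $q$;*
3. *$\mathrm{Lin}_p\equiv\mathrm{No}(P,q)$ for some tree query $q$ and some simple linear $P$ of width at most $k$.*

*Proof.* Theorem 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume 3. By Lemma 6, $(P,q)$ is not Datalog-rewritable. By Theorem 4, $\mathrm{Lin}_\ell$ reduces to $\mathrm{Lin}_p$ for some prime $\ell\le k$. Lemma 6 gives $p=\ell$. ∎

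## 6 Complexity Analysis

We finally consider the problem of deciding whether a given pair $(P,q)$ is FO-rewritable.

### 6.1 First-Order Rewritability

Testing an arbitrary template for FO-definability is NP-complete, whereas testing a core is polynomial (Larose et al. 2007). This test is the source of nondeterminism in the 2NEXP bound of Feier et al. (2019). Theorem 1 supplies cores deterministically. We combine it with their passage to instances of high girth, which goes back to Feder and Vardi (1998).

**Theorem 6.** *FO-rewritability is:*

1. *in EXP for simple linear programs and tree queries;*
2. *2EXP-complete for monadic simple linear programs and arbitrary queries, and already for the fixed program $\mathrm{cov}_2$.*

*Proof.* (1) Apply Theorem 1 and (K6).

(2) Hardness for $\mathrm{cov}_2$ is proved by Kikot et al. (2021). For membership, let $q_1,\dots,q_s$ be the connected components of $q$. Let $\psi_i$ be the set of non-unary atoms of $q_i$. Whenever $\psi_i\neq\emptyset$, introduce a predicate $R_i$ whose arguments are the variables $\bar x_i$ of $q_i$. For a structure $J$ over the enlarged schema, let $J^\flat$ result from replacing each $R_i(\bar a)$ by $\psi_i(\bar a)$.

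Obtain $P'$ from $P$ as follows. For each rule $\mathit{head}\leftarrow p(\bar X)$ and each atom $p(\bar y)\in\psi_i$, add

$$\mathit{head}[\bar X:=\bar y]\leftarrow R_i(\bar x_i).$$

Then $P'$ is simple linear, and $J$ is a model of $P'$ iff $J^\flat$ is a model of $P$. For both programs it suffices to consider models that add only unary atoms to the database.

Let $\mathcal F_i$ consist of all trees $T$, up to isomorphism, with at most $|q|$ atoms and $T^\flat\models q_i$. This set is computable in exponential time. It contains the tree obtained from $q_i$ by replacing $\psi_i$, if nonempty, with $R_i(\bar x_i)$.

Let $Q$ be the complement of $\mathrm{No}(P,q)$, and $Q'$ the complement of $\bigcup_i\mathrm{No}(P',\mathcal F_i)$. We have two facts.

(a) If $J\in Q'$, then $J^\flat\in Q$. The converse holds if $J$ has girth greater than $|q|$. Indeed, a match of $q_i$ comes from a connected set of at most $|q|$ atoms of $J$ and its unary extension, and this set is a tree in $\mathcal F_i$.

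(b) Let $D^+=D\cup\{R_i(\bar a):\psi_i(\bar a)\subseteq D\}$. Then $D\in Q$ iff $D^+\in Q'$. One direction follows from (a), and the other from the particular trees just exhibited.

By Theorem 1, we can compute in doubly exponential time cores $B_i$ with $\mathrm{No}(P',\mathcal F_i)=\mathrm{CSP}(B_i)$.

We claim that $Q$ is FO-definable iff $Q'$ is.

($\Leftarrow$) This follows from (b).

($\Rightarrow$) By (K5) there is an $N$ such that every member of $Q$ contains a member of $Q$ with at most $N$ atoms. Let $J\in Q'$. By (K2) there is a $J'\in Q'$ of girth greater than $|q|$ with $J'\to J$. By both directions of (a), some subset of $J'$ with at most $N$ atoms belongs to $Q'$. So does its image in $J$. Hence $Q'$ is a finite union of conjunctive queries.

Since $B_i$ is a model of $P'$, we have $B_i\to B_j$ iff $B_i$ is $\mathcal F_j$-free. Using this test, discard templates one at a time while one maps to another. This does not change $Q'$.

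Now $Q'$ is FO-definable iff every remaining $\mathrm{CSP}(B_i)$ is. One direction is clear. For the other, $J\to B_i$ iff the disjoint union of $J$ and $B_i$ is not in $Q'$. Applying (K6) to the remaining cores completes a deterministic algorithm running in doubly exponential time. ∎

### 6.2 Discussion

Table 1 collects the results. CSPs are understood to be non-trivial.

| Program | Query | Non-entailment problems obtained | Deciding FO-rewritability |
|---|---|---|---|
| $\mathrm{cov}_2$ | tree | all Boolean CSPs; all conservative CSPs up to logspace | in EXP |
| $\mathrm{cov}_k$ | tree | all CSPs with at most $k$ values; $\mathrm{Lin}_p$ iff $p\le k$ | in EXP |
| simple linear, width at most $k$ | tree | only CSPs; $\mathrm{Lin}_p$ iff $p\le k$ | in EXP |
| $\mathrm{cov}_2$, or monadic simple linear | arbitrary | at least those of the first row | 2EXP-complete |

*Table 1. Expressive power and rewritability when databases may use all predicates.*

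Theorems 1 and 3 show that any simple linear program with a union of tree queries can be replaced, up to FO-equivalence, by one rule and one tree query. Existential quantifiers, recursion and unions can all be removed in this way. By Theorem 5, the width cannot be bounded at the same time. For rule (1), Theorem 4 and Lemma 6 give an exact criterion: a tree query has no Datalog rewriting precisely when equations modulo 2 are FO-reducible to its non-entailment problem.

Several questions remain open. We have not characterized all the CSPs obtained for a fixed $k$, and Theorem 5 is proved only for tree queries. Our queries also have variables carrying all colours, so the construction does not apply when the colours are declared disjoint. Whether that setting admits a tractable query without a Datalog rewriting is a natural next problem.

## References

Allender, E., Bauland, M., Immerman, N., Schnoor, H., and Vollmer, H. 2009. The complexity of satisfiability problems: Refining Schaefer's theorem. *J. Comput. Syst. Sci. 75*.

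Alviano, M., Faber, W., Leone, N., and Manna, M. 2012. Disjunctive Datalog with existential quantifiers: Semantics, decidability, and complexity issues. *Theory Pract. Log. Program. 12*.

Atserias, A., Bulatov, A., and Dawar, A. 2009. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci. 410*.

Barto, L. and Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. *J. ACM 61*.

Bienvenu, M., ten Cate, B., Lutz, C., and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst. 39*.

Bourhis, P., Manna, M., Morak, M., and Pieris, A. 2016. Guarded-based disjunctive tuple-generating dependencies. *ACM Trans. Database Syst. 41*.

Bulatov, A. 2011. Complexity of conservative constraint satisfaction problems. *ACM Trans. Comput. Log. 12*.

Cai, J.-Y., Fürer, M., and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica 12*.

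Feder, T. and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput. 28*.

Feier, C., Kuusisto, A., and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Log. Methods Comput. Sci. 15*.

Geiger, D. 1968. Closed systems of functions and predicates. *Pacific J. Math. 27*.

Gerasimova, O., Kikot, S., Kurucz, A., Podolskii, V., and Zakharyaschev, M. 2022. A tetrachotomy of ontology-mediated queries with a covering axiom. *Artif. Intell. 309*.

Gottlob, G. and Papadimitriou, C. 2003. On the complexity of single-rule Datalog queries. *Inf. Comput. 183*.

Grädel, E. and Pakusa, W. 2019. Rank logic is dead, long live rank logic! *J. Symb. Log. 84*.

Kikot, S., Kurucz, A., Podolskii, V., and Zakharyaschev, M. 2021. Deciding boundedness of monadic sirups. In *Proc. PODS*.

Kun, G. and Nešetřil, J. 2008. Forbidden lifts (NP and CSP for combinatorialists). *Eur. J. Comb. 29*.

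Larose, B., Loten, C., and Tardif, C. 2007. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci. 3*.

Nešetřil, J. and Tardif, C. 2005. Short answers to exponentially long questions: Extremal aspects of homomorphism duality. *SIAM J. Discrete Math. 19*.

Reingold, O. 2008. Undirected connectivity in log-space. *J. ACM 55*.

Rossman, B. 2008. Homomorphism preservation theorems. *J. ACM 55*.

Schaerf, A. 1993. On the complexity of the instance checking problem in concept languages with existential quantification. *J. Intell. Inf. Syst. 2*.

Szendrei, Á. 1992. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*. Heldermann.

Valeriote, M. 2009. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math. 61*.
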